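# Exact Quasi-Polynomial Algorithms for Quadratic Minimum Spanning Trees with Weak Interactions and Noisy Edge Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Quadratic Minimum Spanning Tree Problem (QMSTP) charges a spanning tree for its edges and for its pairs of edges. It is NP-hard even if only adjacent edges interact. We show that it can be solved in quasi-polynomial time once the noise in the edge costs exceeds the interactions by a constant factor. Take any graph with $m$ edges and any interaction costs whose absolute values sum to at most $\rho$ at each edge. Let the edge costs have a density whose logarithm is $(1/\sigma)$-Lipschitz in the $\ell_1$ norm, for example arbitrary costs plus independent Laplace noise of scale $\sigma$. If $\rho\le\sigma/50$, a deterministic algorithm finds an optimal tree with probability at least $1-1/m$ in time $m^{O(\log m)}$. If each edge interacts with at most $\Delta$ others and $\rho\Delta\le10^{-7}\sigma$, a randomized algorithm also certifies optimality, and gives a polynomial-time additive approximation scheme. Both results hold for the bases of any matroid. Conversely, the adjacent only problem is NP-hard under randomized reductions when $\rho/\sigma$ is a large constant, and at every ratio if the noise is uniform on an interval.

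**Keywords:** quadratic minimum spanning tree problem, smoothed analysis, matroids, variable fixing

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. Given edge costs $c_e$ and interaction costs $q_{ef}=q_{fe}$, with $q_{ee}=0$, QMSTP asks for a spanning tree $T$ that minimizes

$$Q_c(T)=\sum_{e\in T}c_e+\sum_{\{e,f\}\subseteq T}q_{ef}. \tag{1}$$

In the adjacent only case (AQMSTP), two edges interact only if they share an endpoint. Both problems are NP-hard [1]. Since (1) can be rescaled, small interactions alone do not help.

In computations, what matters is the size of the interactions relative to the spread of the edge costs. Pereira and Cunha [11] drew edge costs from $\{0,\dots,100\}$. With off-diagonal costs from $\{0,\dots,20\}$, their best algorithm solved every instance with up to 70 vertices. With off-diagonal costs from $\{0,\dots,100\}$, it already failed on an instance with 40. This raises a question: is there a ratio, independent of the graph, below which the problem stops being hard?

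We answer it positively, with quasi-polynomial running times. Let

$$\rho=\max_e\sum_f|q_{ef}|,\qquad \Delta=\max_e|\{f:q_{ef}\ne0\}|.$$

Call a random cost vector $c$ *$\sigma$-smooth* if it has a positive density $p$ such that

$$p(c')\ge e^{-\|c-c'\|_1/\sigma}p(c)\qquad\text{for all }c,c'. \tag{2}$$

Adding independent Laplace or logistic noise of scale $\sigma$ to arbitrary costs gives such a vector. The graph and $q$ are arbitrary, but are fixed before $c$ is drawn. For $\sigma$-smooth costs we prove the following.

- If $\rho\le\sigma/50$, an optimal tree is found with probability at least $1-1/m$ in time $m^{O(\log m)}$ (Theorem 2). For AQMSTP on a graph of maximum degree $d$, it suffices that $|q_{ef}|\le\sigma/(100d)$.
- If $\rho\Delta\le10^{-7}\sigma$, all but an expected $\varepsilon n$ variables can be provably fixed, in time $(m/\varepsilon)^{O(\log(1/\varepsilon))}$ (Theorem 3). This yields an additive approximation scheme and, for small $\varepsilon$, a certified optimum.
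- If $\rho/\sigma$ is a large enough constant, additive approximation is NP-hard under randomized reductions, even for AQMSTP with $\Delta=2$ (Theorem 4).

Theorem 4 also shows that a density merely bounded above cannot replace (2). The constants are not sharp, and the instances tested in [11] lie outside our range.

The obstacle is the tree constraint, through which a change at one edge can affect edges arbitrarily far away. We do not try to localize such changes. Instead, we study the cost vectors with two optimal trees. If these trees differ by more than one swap, the cost vector is close to one with three optimal trees. Two rays of further ties start there, and they carry about $\sigma/\rho$ times more probability. Hence complicated ties are rare.

Section 2 sets the notation and reviews earlier work. Section 3 studies ties. Sections 4 and 5 present the two algorithms, Section 6 gives the hardness results, and Section 7 concludes.

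## 2 Literature Review

We work with the bases of a matroid of rank $k\ge1$ on $E$. For QMSTP, bases are spanning trees, circuits are cycles, cocircuits are minimal cuts, and $k=n-1$. We write $\oplus$ for symmetric difference. A *swap* takes a basis $B$ to a basis $B\oplus\{f,h\}$. We use the following standard fact [10].

**(E)** If $f\in B$ and $C$ is a circuit through $f$, then $B-f+h$ is a basis for some $h\in C\setminus B$. If $f\notin B$ and $C$ is a cocircuit through $f$, then $B+f-h$ is a basis for some $h\in C\cap B$.

The cost of a swap is

$$Q_c(B-f+h)-Q_c(B)=c_h-c_f+\sum_{g\in B-f}(q_{hg}-q_{fg}), \tag{3}$$

which differs from $c_h-c_f$ by at most $2\rho$. We assume $\rho>0$. Almost surely, distinct bases have distinct costs. Running times count operations on real numbers, independence tests and, in Section 5, uniform random samples.

### 2.1 QMSTP Solution Approaches

The exact AQMSTP algorithms of [11, 12] use branching on bounds from the star reformulation, and come with no subexponential running time guarantee. Known polynomial cases restrict the graph or the algebraic form of $q$ [4], or allow a single quadratic term [3, 5].

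### 2.2 Randomly Perturbed Costs

Smoothed analysis is due to Spielman and Teng [15]. Beier and Vöcking [2] showed that a binary problem with a linear objective has polynomial smoothed complexity if and only if it has a randomized pseudo-polynomial algorithm. Their notion requires efficiency for arbitrarily small noise, and does not address a fixed noise level. Friedlander [6] bounds the radius within which a perturbed linear optimum does not move. In our range, the interactions do move the optimum.

The closest work is by Gamarnik, Goldberg and Weber [7]. They obtain approximation schemes for unconstrained pairwise objectives on bounded-degree graphs, when random linear terms dominate random interactions. They also treat independent sets with random weights. Helmuth et al. [8] prove related counting results for the random-field Ising model. These proofs use decay of correlations with graph distance, and do not cover a global constraint such as connectivity. We know of no earlier result of this kind for spanning trees or matroids.

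Several of our ingredients are familiar. Conditioning on all costs but one or two is the method of [2], and the optimal values with prescribed variables are the cavity values of [7]. Keeping the best solution of each type is a known heuristic [9]. The threshold test of Section 5 is the usual preprocessing for interval costs [16], and probing is a standard device in integer programming [14].

## 3 Polyhedral study

### 3.1 An exchange inequality

Let $B\ne B'$ be bases, let $K=B\oplus B'$, and put $w_f=\sum_{g\in K}|q_{fg}|$. Call $f\in K$ *soft* if there are $T\in\{B,B'\}$ and $h\in K$ such that $T\oplus\{f,h\}$ is a basis and

$$Q_c(T\oplus\{f,h\})\le Q_c(T)+w_f-|q_{fh}|. \tag{4}$$

**Lemma 1.** *At least half of the elements of $K$ are soft.*

*Proof.* Contract $B\cap B'$ and delete the elements outside $B\cup B'$. The resulting matroid has ground set $K$ and rank $|K|/2$. Define

$$a_e=c_e+\sum_{g\in B\cap B'}q_{eg}+\tfrac12\sum_{g\in K}q_{eg}.$$

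Let $C$ be a circuit of this matroid, and let $f\in C$ maximize $a_f+w_f/2$. Let $T$ be the one of $B,B'$ that contains $f$, and let $x$ be its incidence vector. By (E), $T-f+h$ is a basis for some $h\in C$. By (3), this swap costs

$$a_h-a_f+\sum_{g\in K\setminus\{f,h\}}(x_g-\tfrac12)(q_{hg}-q_{fg})\le a_h-a_f+\frac{w_h+w_f}{2}-|q_{fh}|\le w_f-|q_{fh}|.$$

Thus every circuit contains a soft element. The other elements form an independent set, so there are at most $|K|/2$ of them. $\square$

### 3.2 Ties

A cost vector $c$ is a *tie* if $Q_c$ has exactly two optimal bases $B,B'$. We then write $K=K(c)=B\oplus B'$.

A tie is *$r$-simple* if $B$ and $B'$ are joined by a sequence of at most $2^r$ swaps in which every basis is optimal for some cost vector that differs from $c$ in at most $2r$ coordinates. In particular, a tie with $|K|=2$ is $r$-simple for every $r\ge0$.

The ties between $B$ and $B'$ lie in a hyperplane whose normal has entries $\pm1$ on $K$ and $0$ elsewhere. For $e\in K$, this hyperplane is parametrized by the vector $c_{-e}$ of the other coordinates. The measure $d\mu=p(c)\,dc_{-e}$ does not depend on the choice of $e\in K$. Define

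$$m_r(e)=\mu\{\text{ties that are not $r$-simple and have }e\in K\},\qquad M_r=\sum_e m_r(e).$$

Thus $M_r$ is the integral of $|K|$ over the ties that are not $r$-simple.

**Theorem 1.** *If $c$ is $\sigma$-smooth and $\eta=25\rho/\sigma\le1/2$, then $M_r\le\eta^r m/(2\sigma)$ for all $r\ge0$.*

*Proof.* Rescale so that $\sigma=1$. Given $c_{-e}$, at most one value of $c_e$ gives a tie with $e\in K$. By (2), the conditional density of $c_e$ is at most $1/2$. Hence $M_0\le m/2$. It remains to show that $M_r\le\eta M_{r-1}$ for $r\ge1$.

We first bound $|K|$ at a tie that is not $r$-simple. For distinct $f,g\in K$, consider the bases that agree with one of $B,B'$ on $f$ and with the other on $g$. Let $s_{fg}>0$ be their least cost minus the optimal cost, with $s_{fg}=\infty$ if there are none. Put $w'_f=w_f-\max_{g\in K}|q_{fg}|$ and

$$\varphi_{fg}=\frac{2\cdot\mathbf 1[s_{fg}\le w_f]}{w_f}+\frac{\mathbf 1[s_{fg}\le w'_f]}{w'_f},$$

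where a term with denominator zero is omitted.

Let $f$ be soft, with $T$ and $h$ as in (4), and put $w=w_f-|q_{fh}|$. Since $|K|>2$, the basis $T\oplus\{f,h\}$ is not optimal, so $w>0$. This basis also shows that $s_{fg}\le w$ for every $g\in K\setminus\{f,h\}$. Either $w\ge w_f/2$ or $w=w'_f$, and in both cases $\varphi_{fg}\ge1/w$ for these $g$. Their weights $|q_{fg}|$ sum to $w$. Lemma 1 therefore gives

$$\frac{|K|}{2}\le\sum_{f,g\in K,\ f\ne g}|q_{fg}|\,\varphi_{fg}. \tag{5}$$

We now integrate one term of (5). Fix $f$, $g$ and all costs other than $c_f,c_g$. The *state* of a basis is $y=(x_f,x_g)\in\{0,1\}^2$. For almost every choice of the fixed costs, each state that occurs has a unique cheapest basis $T_y$. This basis does not depend on $(c_f,c_g)$, and its cost is $V_y+y_1c_f+y_2c_g$ for a constant $V_y$. Put $V_y=\infty$ for states that do not occur.

At a tie with $f,g\in K$, the optimal states are two opposite ones, $y$ and $\bar y$. Which opposite pair can be optimal is decided by comparing $V_{00}+V_{11}$ with $V_{01}+V_{10}$. So these ties, if any, form one open interval $S$ of a line of slope $\pm1$ in the $(c_f,c_g)$-plane.

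Along $S$, the set $K$ and the numbers $w_f,w'_f$ are constant. The excess costs of the other two states, when finite, are affine in $c_f$ with slopes $+1$ and $-1$. Hence $s_{fg}$ is the distance, measured in $c_f$, to the nearest finite end of $S$.

Let $z$ be such an end. At $z$ a third state $y'$ is optimal. Name the states so that $y'$ differs from $y$ at $f$, and from $\bar y$ at $g$. Two open rays of ties start at $z$:

1. Move $c_g$ in the direction that favors the common value of $x_g$ in $y$ and $y'$. The optimal bases are then $T_y$ and $T_{y'}$, and $f\in K$.
2. Move $c_f$ in the direction that favors the common value of $x_f$ in $y'$ and $\bar y$. The optimal bases are then $T_{y'}$ and $T_{\bar y}$, and $g\in K$.

If each ray contains an $(r-1)$-simple tie, then joining the two swap sequences shows that every tie in $S$ is $r$-simple. So if some tie in $S$ is not $r$-simple, one of the rays contains no $(r-1)$-simple tie. By (2), the integral of $p$ along that ray is at least $p(z)\int_0^\infty e^{-t}dt=p(z)$. Consequently

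$$p(z)\le\nu_f+\nu_g,$$

where $\nu_f$ and $\nu_g$ are the contributions of the present plane to $m_{r-1}(f)$ and $m_{r-1}(g)$.

Within distance $\rho$ of $z$ along $S$, we have $p\le e^{2\rho}p(z)$. There are at most two ends, so

$$\int_S\mathbf 1[\text{not $r$-simple}]\,\varphi_{fg}\,p\,dc_f\le 2\cdot(2+1)\,e^{2\rho}(\nu_f+\nu_g).$$

Integrating over the fixed costs and using (5), we obtain

$$\frac{M_r}{2}\le6e^{2\rho}\sum_{f,g}|q_{fg}|\bigl(m_{r-1}(f)+m_{r-1}(g)\bigr)\le12e^{2\rho}\rho\,M_{r-1}.$$

Finally, $24e^{2\rho}\le25$ because $\rho\le1/50$. $\square$

## 4 An exact algorithm

### 4.1 Description and analysis

Order the pairs $\{f,g\}$ with $q_{fg}\ne0$. Let $Q^i$ be the objective (1) with only the first $i$ interactions, and let $B_i$ be its optimal basis. The greedy algorithm finds $B_0$.

The algorithm has an integer parameter $r$. A *pattern* prescribes the values of at most $2r+2$ variables. To pass from $B_i$ to $B_{i+1}$, we maintain a *pool* that stores, for each pattern, the $Q^i$-cheapest matching basis generated so far.

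1. Start an empty pool and generate $B_i$.
2. Repeat $2^{r+1}$ times: generate every basis that is one swap away from a basis in the pool, and update the pool.
3. Return the basis in the pool that is cheapest for $Q^{i+1}$.

**Theorem 2.** *Let $c$ be $\sigma$-smooth, with $\eta=25\rho/\sigma\le1/2$, and let $0<\delta\le1/2$. Put*

$$r=\left\lceil\frac{\log(m^2/\delta)}{\log(1/\eta)}\right\rceil.$$

*The algorithm runs in time $m^{O(r)}$ and returns the optimal basis with probability at least $1-\delta$.*

*Proof.* There are at most $(2m+1)^{2r+2}$ patterns, which gives the running time. Rescale so that $\sigma=1$. Let $\{f,g\}$ be pair number $i+1$, and write $b=q_{fg}$.

On $\{0,1\}^2$, the function $bx_fx_g$ has an affine majorant that is tight at $B_{i+1}$. It can be taken from $\{bx_f,\ bx_g\}$ if $b>0$, and from $\{0,\ b(x_f+x_g-1)\}$ if $b<0$. The basis $B_{i+1}$ minimizes $Q^i$ plus this majorant. Hence it is optimal for $Q^i$ under one of the cost vectors

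$$c,\qquad c+b\mathbf 1_f,\qquad c+b\mathbf 1_g,\qquad c+b\mathbf 1_f+b\mathbf 1_g.$$

Join the first vector to the second and third, and the second to the fourth, by line segments. Along each segment only one coordinate $e$ moves. Almost surely, the optimum of $Q^i$ changes at most once along it, at a tie with $e\in K$.

Given $c_{-e}$, the segment meets such a tie only if $c_e$ lies in an interval of length $|b|$. In that case $c$ is within $\ell_1$ distance $2\rho$ of the tie. So the probability that the segment meets a tie that is not $r$-simple is at most $|b|e^{2\rho}M_r$, where $M_r$ refers to $Q^i$. Theorem 1 applies to each $Q^i$, and $\sum_{\{f,g\}}|q_{fg}|\le m\rho/2$. The probability that this happens for some segment and some $i$ is therefore at most

$$3\cdot\frac{m\rho}{2}\cdot e^{2\rho}\cdot\frac{\eta^rm}{2}\le\delta.$$

Suppose that it does not happen. Then $B_i$ and $B_{i+1}$ are joined by at most $2^{r+1}$ swaps. Each basis in this sequence is optimal for $Q^i$ after the costs on some set of at most $2r+2$ elements are changed. Under the original costs, it is therefore the cheapest basis matching its own pattern on that set. Once generated, it never leaves the pool.

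By induction on the rounds, the whole sequence is generated. Step 3 then returns $B_{i+1}$. $\square$

With $\delta=1/m$, the time is $m^{O(\log m)}$. It is polynomial if $\rho/\sigma\le m^{-a}$ for a fixed $a>0$.

### 4.2 Complete graphs with uniform costs

Uniform costs do not satisfy (2). On a complete graph, however, the ends of their range are irrelevant to the optimum.

**Corollary 1.** *Let $G=K_n$, and let the $c_e$ be independent and uniform on $[0,1]$. Fix adjacent only interactions with $|q_{ef}|\le\beta=o(1/(n\ln n))$. An optimal tree can be found with probability $1-o(1)$ in time $n^{O(\log n)}$.*

*Proof.* Put $\lambda=(\ln n)/n$, $\kappa=(\beta n\ln n)^{1/2}=o(1)$ and $\sigma=\kappa/n$. By standard random graph estimates and Chernoff's bound, the following hold with probability $1-o(1)$:

- the edges of cost at most $2\lambda$ form a connected spanning subgraph;
- the edges of cost at most $2\sigma$ form a forest;
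- for every $t\ge3\lambda$, each vertex meets at most $10nt$ edges of cost at most $t$.

Suppose that the costliest edge of the optimal tree has cost $t>3\lambda$. It can be swapped for an edge of cost at most $2\lambda$. This saves at least $t/3$ and changes the interactions by at most $40nt\beta<t/3$, a contradiction.

We may therefore work in the graph $H$ of edges of cost at most $4\lambda$, where $\rho\le80\beta\ln n=80\kappa\sigma$. Every edge of cost below $\sigma$ lies in a cut whose other edges cost more than $2\sigma$. By (E) and (3), it belongs to the optimal tree.

Now replace each cost $c_e<\sigma$ by $\sigma(1+\ln(c_e/\sigma))$, and each cost $c_e>3\lambda$ in $H$ by $3\lambda-\lambda\ln(4-c_e/\lambda)$. This lowers costs inside the optimal tree and raises costs outside it, so the optimum is unchanged. Given $H$, the new costs are independent. Their density is constant on $[\sigma,3\lambda]$ and continues exponentially, at rates $1/\sigma$ and $1/\lambda$. They are $\sigma$-smooth, and Theorem 2 applies. $\square$

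## 5 A Variable Fixing Algorithm

The algorithm of Section 4 does not recognize its own failures. When $\Delta$ is bounded, we can instead prove the value of each variable. Let $B^*$ be the optimal basis.

**Theorem 3.** *Let $c$ be $\sigma$-smooth, with $\rho\Delta\le10^{-7}\sigma$, and let $0<\varepsilon\le1/2$. A randomized algorithm computes a partition $E=I\cup O\cup U$ in time $(m/\varepsilon)^{O(\log(1/\varepsilon))}$. Almost surely $I\subseteq B^*$ and $O\cap B^*=\emptyset$, and $\mathbb E|U|\le\varepsilon k$. The algorithm also returns a basis $\hat B$ and a number $z$ with*

$$z\le Q_c(B^*)\le Q_c(\hat B)\le z+\rho|U|/2.$$

For fixed $\varepsilon$, this is a polynomial-time algorithm with expected additive error at most $\varepsilon\rho k/2$. For $\varepsilon=\delta/k$, it fixes every variable with probability at least $1-\delta$.

In this section we rescale so that $\sigma=5$. Two elements are *neighbors* if they interact. At any stage, $I$ and $O$ hold the elements fixed in and out so far, and $\tilde c_e=c_e+\sum_{h\in I}q_{eh}$.

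### 5.1 The threshold test

Let $\theta_f$ be the least $t$ such that $f$ is spanned by $\{h\ne f:c_h\le t\}$, allowing infinite values.

If $c_f>\theta_f+2\rho$, then $f$ lies in a circuit whose other elements cost at most $\theta_f$. By (E) and (3), $f\notin B^*$. If $c_f<\theta_f-2\rho$, then $f$ lies in a cocircuit whose other elements cost at least $\theta_f$, so $f\in B^*$. The *threshold test* makes these fixings. The remaining elements are called *open*.

For $g\ne f$, let $\alpha_{fg}\le\beta_{fg}$ be the values of $\theta_f$ when $c_g$ is replaced by $-\infty$ and by $+\infty$. They do not depend on $c_f$ or $c_g$, and $\theta_f$ is the median of $\alpha_{fg}$, $c_g$ and $\beta_{fg}$. Call $g$ a *partner* of an open element $f$ if

$$\alpha_{fg}+2\rho<c_f<\beta_{fg}-2\rho.$$

Two open neighbors are *twins* if each is a partner of the other. Otherwise they form a *critical pair*.

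**Lemma 2.** *Almost surely, the following hold.*

*(i) An open element $f$ has at most one partner $g$, and then $B^*\oplus\{f,g\}$ is a basis.*

*(ii) If $\{f,g\}$ is critical, then $(c_f,c_g)$ lies in one of at most 16 squares of side $8\rho$ that depend only on the other costs.*

*Proof.* (i) Since $|c_f-\theta_f|\le2\rho$, we have $\alpha_{fg}<\theta_f<\beta_{fg}$. Thus $\theta_f=c_g$, which determines $g$.

Suppose that $f\in B^*$. There is a circuit through $f$ whose elements other than $f$ and $g$ cost less than $c_f-2\rho$. The swap given by (E) cannot improve $B^*$, so it uses $g$. If $f\notin B^*$, argue in the same way with a cocircuit whose elements other than $f$ and $g$ cost more than $c_f+2\rho$.

(ii) Say that $g$ is not a partner of $f$. As $f$ is open, $c_f$ is within $2\rho$ of $\alpha_{fg}$ or $\beta_{fg}$. Either the corresponding statement holds for $c_g$, or $f$ is a partner of $g$ and $|c_g-c_f|\le2\rho$. In both cases, each coordinate is within $4\rho$ of one of $\alpha_{fg},\beta_{fg},\alpha_{gf},\beta_{gf}$. $\square$

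### 5.2 Probing

For a pair $\{f,g\}$, let $W_y$ be the least value of $Q_c$ over bases in state $y\in\{0,1\}^2$, or $\infty$ if there are none. A *probe* adds a displacement $d\in[-2,2]^2$ to $(c_f,c_g)$ and runs a fixing algorithm on the modified instance. It *succeeds* if both $f$ and $g$ are fixed there. If the resulting state is $y$, the probe proves that

$$W_{y'}-W_y>d\cdot(y-y')\qquad\text{for all }y'\ne y. \tag{6}$$

We discard a state if one inequality (6), or the sum of two, shows that it is worse than another state. We fix a variable if all remaining states agree on it.

**Lemma 3.** *Let $t>0$ be the minimum of $1$ and the difference between the two smallest $W_y$. There are at most two subsets of $[-2,2]^2$, each of area at least $t/2$, such that a successful probe in each of them suffices to fix $f$.*

*Proof.* Complementing variables and reflecting $d$ accordingly, assume that $00$ is the best state. Normalize so that $W_{00}=0$, and put $b=W_{10}\ge t$. Under displacement $d$, state $y$ has value $W_y+d\cdot y$.

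If $b>1$, take $d=(-u,v)$ with $0<u<1$ and $u-t<v<u$. Here $00$ is optimal. By (6), $W_{10}-W_{00}>u>0$ and $W_{11}-W_{00}>u-v>0$.

If $b\le1$, take the two rectangles

$$(-b,\,-b+t/2)\times(1,2)\qquad\text{and}\qquad(-2,-1)\times(b-t,\,b-t/2).$$

In the first, $00$ is optimal, and (6) gives $W_{10}-W_{00}>b-t/2>0$. In the second, $10$ is optimal, and (6) gives $W_{11}-W_{10}>t/2-b$. The sum of these gives $W_{11}>W_{00}$.

In both cases, the two states with $x_f=1$ are discarded. $\square$

### 5.3 The algorithm and its analysis

Fix an integer $N$. Algorithm $A_0$ is the threshold test. For $r\ge1$, algorithm $A_r$ has four steps.

1. Apply the threshold test.
2. For each critical pair, make $N$ independent probes with uniform displacements, using $A_{r-1}$, and fix variables as in Section 5.2. Let $X$ be the union of the critical pairs whose two elements are still unfixed. Let $X'$ consist of $X$ and the twins of its elements.
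3. For each pair of unfixed twins outside $X'$, fix in the one with smaller $\tilde c$ and fix out the other.
4. Let $Y$ and $L$ be the unfixed elements inside and outside $X'$. Contract $I$ and delete $O$. Find the $\tilde c$-greedy basis $G_0$ after deleting $Y$, and the $\tilde c$-greedy basis $G_1$ after contracting $Y$. Fix $G_1$ in and $L\setminus G_0$ out.

**Lemma 4.** *Almost surely, all fixings are valid and $A_r$ leaves at most $4|X|$ elements unfixed.*

*Proof.* Steps 1 and 2 are valid by the preceding discussion and induction on $r$.

After Step 2, let $f\notin X'$ be unfixed and have an unfixed neighbor $g$. The pair is not critical, since $f\notin X$. So $g$ is the unique twin of $f$, and $g\notin X'$. By the same argument, all other neighbors of $f$ and $g$ are fixed. By Lemma 2(i) and (3), $B^*$ contains exactly one of $f,g$, namely the one with smaller $\tilde c$. This proves Step 3.

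Now all neighbors of every element of $L$ are fixed. Thus $B^*\cap L$ is the $\tilde c$-greedy basis of $L$ after $I\cup(B^*\cap Y)$ is contracted. An element is chosen exactly when it is not spanned by the contracted elements together with the cheaper ones. Hence $G_1\subseteq B^*\cap L\subseteq G_0$, which proves Step 4.

Contracting $Y$ lowers the rank of $L$ by at most $|Y|$. So at most $2|Y|\le2|X'|\le4|X|$ elements remain. $\square$

*Proof of Theorem 3.* Let $\pi_r(e)$ be the probability that $A_r$ leaves $e$ unfixed, and let $u_r=\sum_e\pi_r(e)$.

Conditioning on the other costs and using (2) gives

$$\pi_0(f)\le4e\rho\,\Pr(\theta_f-1<c_f<\theta_f)\le\Pr(c_f<\theta_f).$$

The elements with $c_f<\theta_f$ are independent in the matroid, so $u_0\le k$.

For $r\ge1$, fix neighbors $f,g$ and all other costs. Let $S$ be one of the squares in Lemma 2(ii), with side $s=8\rho\le1/2$, and let $S^+=S+[-2,2]^2$. Let $F(\zeta)$ be the probability that $A_{r-1}$ leaves $f$ or $g$ unfixed when $(c_f,c_g)=\zeta$. Put $J=\int_{S^+}F$.

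Take $\zeta\in S$, and let $t=t(\zeta)$ be as in Lemma 3. A random probe lands in a given one of the subsets of that lemma and succeeds with probability at least $(t/2-J)/16$. Hence the $N$ probes fail to fix $f$ with probability at most

$$\mathbf 1[t<4J]+2e^{-Nt/64}. \tag{7}$$

For $0<u<1$, the set $\{\zeta\in S:t\le u\}$ is covered by six strips, one for each pair of states. Its area is thus at most $12su$, and this bound is trivial for $u\ge1$. The integral of (7) over $S$ is therefore at most $48sJ+1536s/N$.

Let $p_0$ be the minimum on $S^+$ of the conditional density of $(c_f,c_g)$. Then $p_0\le1/16$. Also, $p_0J$ is at most the conditional probability that $A_{r-1}$ leaves $f$ or $g$ unfixed. By (2), the conditional density on $S$ is at most $ep_0$.

Sum over the 16 squares and average over the other costs. The probability that $\{f,g\}$ is critical, with both elements unfixed after Step 2, is at most

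$$16\cdot48es\left(\pi_{r-1}(f)+\pi_{r-1}(g)+\frac2N\right).$$

Each such pair contributes at most two elements to $X$. By Lemma 4, and since $\rho\Delta\le5\cdot10^{-7}$,

$$u_r\le49152\,e\rho\Delta\left(u_{r-1}+\frac mN\right)\le\frac12\left(u_{r-1}+\frac mN\right).$$

Thus $u_r\le2^{-r}k+m/N$. Taking $r=\lceil\log_2(2/\varepsilon)\rceil$ and $N=\lceil2m/\varepsilon\rceil$ gives $u_r\le\varepsilon k$. Each call makes at most $m^2N$ recursive calls, which gives the running time.

Finally, consider the bases $B$ that respect the fixings. For them, $Q_c(B)$ is a constant, plus $\tilde c(B\cap U)$, plus the interactions inside $B\cap U$. The last term lies in a known interval of length at most $\rho|U|/2$. Minimizing $\tilde c(B\cap U)$ greedily gives $\hat B$, and the lower end of that interval gives $z$. $\square$

## 6 Hard instances

We now show that both a bound on $\rho/\sigma$ and a condition on the shape of the noise are needed. Here algorithms read the costs bit by bit.

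In 3-dimensional matching, one is given triples on a ground set of $3\ell$ elements, and asks for $\ell$ disjoint triples. Petrank [13] proved the following. There are constants $b$ and $\gamma>0$ such that, when each element lies in at most $b$ triples, it is NP-hard to distinguish instances with $\ell$ disjoint triples from those with at most $(1-\gamma)\ell$.

**Theorem 4.** *There are constants $C_0,\varepsilon_0>0$ such that the following tasks are NP-hard under randomized reductions, for AQMSTP with $\Delta=2$ and arbitrary base edge costs.*

*(a) With independent Laplace noise of scale $\sigma=\rho/C_0$, find a tree within $\varepsilon_0\rho n$ of the optimum, with probability at least $2/3$.*

*(b) For any fixed $\rho>0$, with independent uniform noise on $[0,1]$, find the optimal tree with probability at least $2/3$.*

*Proof.* Put $\beta=\rho/2$. We may assume that every element lies in some triple. Create a root, a hub for each triple, and a vertex for each element. Join the root to each hub at base cost $-(2\beta+2)$. Join each hub to its three elements at base cost $0$, and give each pair of these three edges interaction $-\beta$.

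Without noise, or with noise in $[0,1]$, a missing root edge can be swapped in at a profit. So the optimal tree contains all root edges, and each element is a leaf. If hub $j$ receives $k_j$ elements, then $\sum_jk_j=3\ell$, and the interactions total $-\beta\sum_j\binom{k_j}2$. The hubs with $k_j=3$ give disjoint triples, and $\binom{k_j}2\le k_j/2$ for the others.

(a) Without noise, the optimal values in Petrank's two cases differ by at least $3\gamma\beta\ell/2$. The graph has at most $4b\ell$ edges and at most $(b+4)\ell$ vertices. By Markov's inequality, the absolute noises sum to at most $40b\ell\sigma$ with probability at least $0.9$.

Take $C_0=320b/\gamma$ and $\varepsilon_0=\gamma/(8(b+4))$. On this event, a tree within $\varepsilon_0\rho n$ of the noisy optimum is within $3\gamma\beta\ell/4$ of the noiseless optimum. Its noiseless cost distinguishes the two cases.

(b) Put $\tau=\min\{1,\beta/(4\ell)\}$, and use $\lceil10\ell\tau^{-3}\rceil$ hubs for each triple. Suppose that $\ell$ disjoint triples exist. With probability at least $0.99$, each of them has a hub whose three element edges all cost at most $\tau$. Apart from the root edges, the resulting tree costs less than $-3\ell\beta+\beta$.

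A tree that contains all root edges and has some $k_j\in\{1,2\}$ costs at least $-3\ell\beta+\beta$, again apart from the root edges. Hence the optimal tree exhibits $\ell$ disjoint triples. $\square$

## 7 Conclusions

For $\sigma$-smooth edge costs, the complexity of QMSTP changes between two constant values of $\rho/\sigma$. At or below $1/50$, the optimum is found with high probability in quasi-polynomial time, on every graph and every matroid. At a large enough constant, even the adjacent only problem is hard to approximate. Under the stronger condition $\rho\Delta\le10^{-7}\sigma$, optimality can also be certified.

We have not obtained an exact polynomial-time algorithm for a constant ratio $\rho/\sigma$, and we regard this as the main open question. It also remains open whether $\Delta$ can be removed from Theorem 3, and whether Corollary 1 extends to interactions of order $1/n$.
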